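# Identifying causal effects in continuous time from a stopping rule on a diffusive marker

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a time-varying treatment that is stopped for good when a continuously recorded marker first reaches a threshold. Until then, treatment may depend on unmeasured patient characteristics. We assume neither positivity nor the absence of unmeasured confounding. We assume instead that the marker is a continuous Itô process with bounded coefficients and nondegenerate volatility. We also assume that its drift (per unit of variance) and the patient's prognosis neither react instantaneously to treatment nor keep a trace of a brief excursion of the marker. The distribution of the outcome under stopping at any earlier time is then identified, for patients at any distance from the threshold. The crossing probability of a Brownian bridge serves as a known propensity score. If the drift may react instantaneously to treatment, even a constant effect is not identified.

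For drifts that are Lipschitz in time in mean, the minimax error at a bounded distance $\Delta$ from the threshold is of order $n^{-1/2}+\Delta^2/\log(2+n\Delta^4)$. For a structural nested model, under a Hölder condition of order $1/2$ and nondegeneracy conditions, we give estimators that attain the optimal rate $n^{1/4}$ and are asymptotically normal at slightly slower rates. We also give a test that needs no model for the treatment effect.

*Key words and phrases.* Causality in continuous time, positivity, regression discontinuity, structural nested models, unmeasured confounding.

## 1. Introduction

Many treatments come with a rule of the form "stop as soon as the marker reaches this level." An infusion may be discontinued when blood pressure passes a safety limit, and the rule may be enforced by a device. The marker is affected by earlier treatment and predicts the outcome, so it is a time-dependent confounder. Yet adjusting for its history leaves nobody to compare, because the history determines whether the rule is triggered. The other decisions, about the dose for example, do vary between patients with the same recorded history, but often for unrecorded reasons related to prognosis.

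Structural nested models were proposed by Robins (1992, 1998) to deal with time-dependent confounding. Lok (2008) gave them a mathematical foundation in continuous time. Her estimating equations require treatment decisions that have an intensity process and are free of unmeasured confounding. Later work in continuous time, such as Yang, Pieper and Cools (2020), Rytgaard, Gerds and van der Laan (2022) and Ryalen, Stensrud and Røysland (2026), also relies on unconfounded variation in treatment. Unmeasured confounding has been addressed with an instrument process [Pennig, Mogensen and Kilbertus (2026)] and with a parametric model for the confounder [Zhu and Zhou (2026)].

Threshold rules are the subject of regression discontinuity designs, which identify effects at the threshold [Hahn, Todd and van der Klaauw (2001)]. Ghosh and Wager (2025) study repeated thresholding in discrete time and the effect of a marginal change of the threshold. Effects away from the threshold have required more, such as conditional independence given covariates [Angrist and Rokkanen (2015)]. Closest in spirit to this article are Eckles, Ignatiadis, Wager and Wu (2025), who use exogenous measurement error of known distribution in a single score as a source of randomization.

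This article shows that in continuous time a stopping rule can take the place of the assumption of no unmeasured confounding. We require a diffusive marker, and we extend Lok's condition of no instantaneous treatment effect to the marker and its brief excursions (Section 4). The fluctuations of the marker need not be measurement error: they may be real and may affect the outcome. Their distribution is not modeled. Under these conditions we prove the following.

1. The conditional distributions of all the counterfactual outcomes in Lok's framework are identified, at any distance from the threshold (Theorem 6.1). Under a Lipschitz condition we find the minimax rate as a function of that distance (Theorem 6.2). At a fixed distance it is logarithmic.
2. If treatment may change the drift of the marker instantaneously, identification fails even for a constant effect (Theorem 7.1). So the continuity argument of regression discontinuity does not by itself extend to continuous monitoring.
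3. With a structural nested model, and under a Hölder condition and nondegeneracy, g-estimation is possible without a model for treatment decisions, at the optimal rate $n^{1/4}$ (Theorems 9.1 and 9.3).

The main idea is to condition on the marker shortly *after* the time at which the rule may have been triggered. Conditioning on later covariates was used by Zhang, Joffe and Small (2011), for discretely observed confounders and under different assumptions. The probabilistic tools are classical and familiar from the simulation of diffusions: the crossing probability of a bridge [e.g., Gobet (2000)] and the removal of the stochastic integral from Girsanov's formula [e.g., Beskos and Roberts (2005)].

## 2. Setting and notation

Patients are followed on $[0,\tau]$. We write $Z(t)$ for the recorded covariates and treatment at time $t$, and $\overline Z_t$ for their history. The outcome $Y$ is real-valued. We observe $n$ independent copies of $(\overline Z_\tau,Y)$, without censoring, and $P_n$ denotes their empirical measure.

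One component of $Z$ is a real-valued *marker* $L$ with continuous paths. For a known threshold $c$, put
$$\Delta(t)=c-L(t),\qquad T=\inf\{t\le\tau:L(t)\ge c\},$$
with $\inf\emptyset=\infty$. From time $T\wedge\tau$ onward the patient receives a baseline treatment, and we say that treatment is stopped. The marker is recorded until $\tau$, also after $T$. Before $T$, doctors may start, change or interrupt treatment for any reason.

The baseline need not be the absence of treatment. Taking it to be "treated from now on" covers rules that start a treatment.

Throughout, $C_0\ge1$ is a fixed constant. The letter $C$ denotes a finite constant that may change from line to line and does not depend on $n$ or on the window length $\varepsilon$ introduced below.

## 3. Counterfactual outcomes

As in Lok (2008), $Y^{(t)}$ is the outcome had treatment been given as in reality until time $t$ and stopped then. In particular, $Y^{(0)}$ is the outcome under baseline treatment throughout.

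**Assumption 3.1 (Consistency).** $Y^{(t)}=Y$ whenever $t\ge T\wedge\tau$.

Lok describes the treatment effect by the infinitesimal shift-function
$$D(y,t;\overline Z_t)=\frac{\partial}{\partial h}\Big|_{h=0}\Big(F^{-1}_{Y^{(t+h)}\mid\overline Z_t}\circ F_{Y^{(t)}\mid\overline Z_t}\Big)(y).$$
The distribution functions in this formula are determined by the laws of the pairs $(Y^{(s)},\overline Z_s)$, $s\in[0,\tau]$. These laws are our target. We do not assume rank preservation.

## 4. No instantaneous treatment effect

The assumptions refer to a filtration $(\mathcal G_t)$, satisfying the usual conditions, to which $Z$ is adapted. It may contain any unmeasured variables, including the entire future of exogenous processes. Only its existence is needed.

**Assumption 4.1 (Diffusive marker).** With respect to $(\mathcal G_t)$,
$$dL(t)=\gamma(t)\,d\langle L\rangle(t)+dM(t),$$
where $M$ is a continuous martingale and $\gamma$ is progressively measurable. The quadratic variation $\langle L\rangle$ is absolutely continuous, with derivative in $[1/C_0,C_0]$.

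We call $\gamma$ the drift. It is unobserved, whereas $\langle L\rangle$ is a function of the observed path.

**Assumption 4.2 (No instantaneous effect on the marker).** There is an $\alpha\in(0,1]$ such that, for $t<t+\delta\le\tau$,
$$|\gamma(s)-\beta_t(L(s))|\le\kappa_{t,\delta}\qquad\text{for all }s\in[t,t+\delta].$$
Here the random function $\beta_t$ and the random variable $\kappa_{t,\delta}$ are $\mathcal G_t$-measurable, and:

(a) $\beta_t$ is bounded by $C_0$ and is Lipschitz with constant $C_0$;

(b) $\kappa_{t,\delta}\le C_0$ and $E[\kappa_{t,\delta}\mid\overline Z_t]\le C_0\delta^\alpha$.

A *test function at time $t$* is a measurable function $f(y)=f(y,\overline Z_t)$, twice continuously differentiable in $y$, with $|f|,|f'|,|f''|\le1$.

**Assumption 4.3 (No instantaneous effect on the prognosis).** For every $t$ and every test function $f$ at time $t$, there is a $\mathcal G_t$-measurable random function $v$ with $|v|\le1$ such that, for each $s\in[t,\tau]$, almost surely
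$$\big|E[f(Y^{(s)})\mid\mathcal G_u]-v(L(u))\big|\le C_0(s-t)\qquad\text{for all }u\in[t,s].$$

We use right-continuous versions of the conditional expectations, so the bound also holds at stopping times $u$. Taking $u=s=t$ gives $v(L(t))=E[f(Y^{(t)})\mid\mathcal G_t]$.

Both assumptions say that what happens during a short interval matters only through the current value of the marker, up to a small error. Thus a short duration of treatment has a small effect, and so does a brief excursion of the marker.

**Example 4.4 (An infusion with a safety limit).** Let $S$ be a vector of unobserved physiological variables, such as drug concentration and organ damage. Let $W$ be an unobserved exogenous process: either a diffusion with bounded coefficients or a pure jump process with bounded jump rate. With $A$ the infusion rate and $B$ a Brownian motion independent of $W$ and the initial values, suppose that
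$$dS=F(L,S,W,A)\,dt,\qquad dL=b(L,S,W)\,dt+\sigma(L,S,W)\,dB,$$
and $Y=\phi(L(\tau),S(\tau),\overline W_\tau)$. Before $T$, the rate $A(t)$ may be any function of the past of $(L,S,W)$. The counterfactual $Y^{(t)}$ is obtained by putting $A=0$ after $t$.

All four functions are unknown. Suppose that their derivatives of orders one to three in $(L,S)$ are bounded, that $F,b,\sigma,1/\sigma$ are bounded, and that $b,\sigma$ are Lipschitz in $W$. The substantive restriction is that the infusion acts on the marker through $S$.

Let $\mathcal G_t$ be generated by the initial values, the whole path of $W$, and $B$ until time $t$. Assumption 4.1 is clear. Assumption 4.2 holds with $\beta_t(l)=(b/\sigma^2)(l,S(t),W(t))$ and
$$\kappa_{t,\delta}=C\min\Big\{1,\ \delta+\sup_{t\le s\le t+\delta}|W(s)-W(t)|\Big\}.$$
This gives $\alpha=1/2$ for a diffusion and $\alpha=1$ for a jump process.

For Assumption 4.3, let $m_s(l,x)$ be the mean of $f$ applied to the outcome of an untreated patient in state $(l,x)$ at time $s$, given $W$. Its first two derivatives in $(l,x)$ are uniformly bounded, by the smooth dependence of solutions on their initial values [Krylov (1980), Section 2.8]. Itô's formula, applied to the fixed function $m_s$, gives
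$$E[f(Y^{(s)})\mid\mathcal G_u]=E[m_s(L(s),S(s))\mid\mathcal G_u]=m_s(L(u),S(u))+O(s-u).$$
Applied to an untreated patient, it gives $m_s=m_t+O(s-t)$. Since $S$ is Lipschitz in time, we can take $v(l)=m_t(l,S(t))$.

## 5. Crossing the threshold does not predict prognosis: a bridge result

Fix $t$ and $\varepsilon>0$ with $t+C_0\varepsilon\le\tau$. Let $t'$ be the time at which $\langle L\rangle(t')-\langle L\rangle(t)=\varepsilon$, so that $t'\le t+C_0\varepsilon$. We call $(t,t']$ the *window*. On $\{T>t\}$ define the observable quantities
$$H=1_{\{T\le t'\}},\qquad p=\exp\Big\{-\frac{2\,\Delta(t)\,\Delta(t')_+}{\varepsilon}\Big\}.\tag{1}$$
By the reflection principle, $p$ is the probability that a Brownian bridge of duration $\varepsilon$ from $L(t)$ to $L(t')$ reaches $c$.

A patient with a larger drift is more likely to reach the threshold, but less likely to come back. For a constant drift these two effects cancel exactly, given $L(t')$. The next lemma shows that they nearly cancel in general, even when the threshold is far away and $p$ is extremely small.

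**Lemma 5.1.** *Suppose that Assumptions 4.1 and 4.2 hold. Write $\Delta=\Delta(t)$ and $\kappa=\kappa_{t,C_0\varepsilon}$. On $\{T>t\}$, for every $\mathcal G_t$-measurable random function $w$ with $|w|\le1$,*
$$\Big|E\Big[w(L(t'))\Big(\frac Hp-1\Big)\,\Big|\,\mathcal G_t\Big]\Big|\le Ce^{C\Delta}\big\{\varepsilon+\kappa(\Delta+\sqrt\varepsilon)\big\}.\tag{2}$$
*Moreover,*
$$E[(H/p)^2\mid\mathcal G_t]\le Ce^{C\Delta+4\Delta^2/\varepsilon}.\tag{3}$$
*The constant $C$ depends only on $C_0$ and $\tau$.*

**Proof.** All expectations are conditional on $\mathcal G_t$. For $0\le u\le\varepsilon$, let $\Lambda_u$ be the marker at the time when its quadratic variation since $t$ equals $u$. By Lévy's characterization, there is a Brownian motion $B$ in the time-changed filtration such that
$$d\Lambda_u=\gamma_u\,du+dB_u,\qquad \gamma_u=\beta_t(\Lambda_u)+r_u,\qquad |r_u|\le\kappa .$$

We first remove the drift. By Girsanov's theorem, $\Lambda-\Lambda_0$ is a Brownian motion under the measure $Q$ defined by
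$$\frac{dP}{dQ}=\exp\Big\{\int_0^\varepsilon\gamma_u\,d\Lambda_u-\frac12\int_0^\varepsilon\gamma_u^2\,du\Big\}.$$
Put $\Gamma=\int_{\Lambda_0}^{\Lambda_\varepsilon}\beta_t(l)\,dl$. Itô's formula, which is valid for functions with a Lipschitz derivative, gives
$$\int_0^\varepsilon\beta_t(\Lambda_u)\,d\Lambda_u=\Gamma-\frac12\int_0^\varepsilon\beta_t'(\Lambda_u)\,du .$$
Hence $dP/dQ=e^{\Gamma+R}$, where $|R-\int_0^\varepsilon r_u\,d\Lambda_u|\le C\varepsilon$.

We have $E_Q[H\mid\Lambda_\varepsilon]=p$, and both $p$ and $\Gamma$ are functions of $\Lambda_\varepsilon$. Therefore $E_Q[w(\Lambda_\varepsilon)(H/p-1)e^\Gamma]=0$, and the left side of (2) is at most
$$E_Q\big[(H/p+1)\,e^\Gamma\,|e^R-1|\big].\tag{4}$$

Next we bound $H/p$ by a likelihood ratio. Let $\eta_u=1$ until $\Lambda$ reaches $c$, and $\eta_u=-1$ afterward. Put $\theta=2\Delta/\varepsilon$ and
$$\mathcal E=\exp\Big\{\theta\int_0^\varepsilon\eta_u\,d\Lambda_u-\frac{\theta^2\varepsilon}2\Big\}.$$
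If $H=1$ and $\Lambda_\varepsilon<c$, the integral equals $\Delta+\Delta(t')$, so $\mathcal E=\exp\{2\Delta\,\Delta(t')/\varepsilon\}=1/p$. In all other cases $H/p\le1$. Thus
$$H/p\le1+\mathcal E.\tag{5}$$

Let $dQ'=\mathcal E\,dQ$. Under $Q'$ the process $\Lambda$ has drift $\theta\eta$, and $\int_0^\varepsilon|\theta\eta_u|\,du=2\Delta$. So under each of $Q$ and $Q'$, the process $\Lambda-\Lambda_0$ is a Brownian motion $B'$ plus a process of total variation at most $2\Delta$. Under either measure, then,
$$|\Gamma|\le C_0(2\Delta+|B'_\varepsilon|),\qquad |R|\le2\kappa\Delta+\Big|\int_0^\varepsilon r_u\,dB'_u\Big|+C\varepsilon .$$
The stochastic integral has quadratic variation at most $\kappa^2\varepsilon\le C$. Hence, under either measure,
$$(ER^2)^{1/2}\le C\{\varepsilon+\kappa(\Delta+\sqrt\varepsilon)\},\qquad Ee^{2|\Gamma|+2|R|}\le Ce^{C\Delta}.$$
By (5) and the inequality $|e^R-1|\le|R|e^{|R|}$, expression (4) is at most $(2E_Q+E_{Q'})[\,|R|e^{|\Gamma|+|R|}]$. The Cauchy–Schwarz inequality now gives (2).

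Finally, since $|\gamma|\le2C_0$, we have under $P$
$$\mathcal E\le e^{4C_0\Delta}\exp\Big\{\theta\int_0^\varepsilon\eta_u\,dB_u-\frac{\theta^2\varepsilon}2\Big\}.$$
The integral is normal with variance $\varepsilon$, so the last factor has second moment $e^{\theta^2\varepsilon}=e^{4\Delta^2/\varepsilon}$. Together with (5) this gives (3). $\square$

## 6. Identification of the treatment effect

Lemma 5.1 says that the patients who reach the threshold in the window, weighted by $1/p$, represent all patients with $T>t$. Their treatment is stopped almost at time $t$.

**Theorem 6.1 (Identification).** *Suppose that Assumptions 3.1 and 4.1–4.3 hold. Let $t<\tau$, let $f$ be a test function at time $t$, and let $\Delta_{\max}<\infty$. Let $\xi$ be a function of $\overline Z_t$ with $|\xi|\le1$ that vanishes unless $T>t$ and $\Delta(t)\le\Delta_{\max}$. Then, for $t+C_0\varepsilon\le\tau$,*
$$\Big|E\Big[\xi\,\frac Hp\,f(Y)\Big]-E\big[\xi f(Y^{(t)})\big]\Big|\le C\varepsilon^\alpha,\tag{6}$$
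*where $C$ depends only on $C_0$, $\tau$ and $\Delta_{\max}$. Consequently, the law of the observed data determines the law of $(Y^{(t)},\overline Z_t)$ for every $t$, and hence the conditional distributions that define $D$.*

*If $t\mapsto Y^{(t)}$ is right-continuous, it also determines the law of $Y^{(\nu)}$ for every stopping time $\nu\le\tau$ of the observed history.*

The last statement covers every lower threshold, and every rule that stops earlier on the basis of other covariates.

**Proof.** Put $s=t+C_0\varepsilon$, work on $\{\xi\ne0\}$, and take $v$ from Assumption 4.3. If $H=1$, then $Y=Y^{(s)}$ by consistency. The weight $H/p$ is $\mathcal G_{t'}$-measurable, and $E[H/p\mid\mathcal G_t]\le C$ by (2) with $w=1$. Therefore
$$\begin{aligned}
E\big[(H/p)f(Y)\mid\mathcal G_t\big]
&=E\big[(H/p)\,v(L(t'))\mid\mathcal G_t\big]+O(\varepsilon)\\
&=E\big[v(L(t'))\mid\mathcal G_t\big]+O(\varepsilon+\kappa)\\
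&=E\big[f(Y^{(s)})\mid\mathcal G_t\big]+O(\varepsilon+\kappa)\\
&=E\big[f(Y^{(t)})\mid\mathcal G_t\big]+O(\varepsilon+\kappa).
\end{aligned}$$
The first and third lines use Assumption 4.3 at $u=t'$. The second uses (2) with $w=v$, and the fourth uses Assumption 4.3 at $u=t$. Multiplying by $\xi$ and taking expectations gives (6).

Letting $\varepsilon\downarrow0$ and then $\Delta_{\max}\uparrow\infty$ determines the law of $(Y^{(t)},\overline Z_t)$ on $\{T>t\}$. On $\{T\le t\}$, and for $t=\tau$, we have $Y^{(t)}=Y$.

If $\nu$ takes finitely many values, then $Ef(Y^{(\nu)})=\sum_tE[1_{\{\nu=t\}}f(Y^{(t)})]$ is determined. A general $\nu$ is a decreasing limit of such stopping times, and right-continuity completes the proof. $\square$

Far from the threshold this argument uses rare events. The next theorem shows that the resulting loss of precision is unavoidable. We use the following two-point bound [Tsybakov (2009), Theorem 2.2]. If two laws have Kullback–Leibler divergence at most $K/n$ and parameter values at distance $a$, then under one of them any estimator errs by at least $a/2$ with probability at least $e^{-K}/4$.

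**Theorem 6.2 (Minimax rate).** *Fix a nonrandom test function $f$ with $f'>0$. Let $\mathcal M_\Delta$ consist of all models with $\Delta(0)=\Delta$ that satisfy Assumptions 3.1 and 4.1–4.3 with $\alpha=1$. Then, uniformly in $n\ge1$ and $0<\Delta\le\Delta_{\max}$,*
$$\inf_{\hat\mu}\ \sup_{\mathcal M_\Delta}\ E\big|\hat\mu-Ef(Y^{(0)})\big|\ \asymp\ \frac1{\sqrt n}+\frac{\Delta^2}{\log(2+n\Delta^4)} .$$

**Proof.** Write $x=n\Delta^4$. For the upper bound take $t=0$ and $\varepsilon=8\Delta^2/\log(2+x)$. If $C_0\varepsilon>\tau$, the estimator $0$ suffices. Otherwise let $\hat\mu=P_n[(H/p)f(Y)]$. By (6) its bias is at most $C\varepsilon$, and by (3) its standard deviation is at most $Cn^{-1/2}(2+x)^{1/4}$. The upper bound follows because $(2+x)^{1/4}\le C\{1+\sqrt x/\log(2+x)\}$.

For the lower bound, let $L$ be a Brownian motion started at $c-\Delta$. Let $U$ be standard normal, independent of $L$ and $\mathcal G_0$-measurable. For $0<a\le\tau$ compare the models
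$$Y^{(t)}=U\qquad\text{and}\qquad Y^{(t)}=U-a+\min(t,T,a).$$
Both belong to $\mathcal M_\Delta$, with $v$ the constant function $f(Y^{(t)})$. Their values of $Ef(Y^{(0)})$ differ by at least $a/C$. The observed outcomes are $U$ and $U-(a-T)_+$, so the divergence is at most
$$a^2P(T<a)\le a^2e^{-\Delta^2/(2a)}.$$
Take $a=c_1\Delta^2/\log(2+x)$, with a constant $c_1\le1/2$ small enough that $a\le\tau$. Then $n$ times the divergence is at most $Cx/(2+x)\le C$. The two-point bound gives the second term of the rate. Comparing $Y^{(t)}=U$ with $Y^{(t)}=U+n^{-1/2}$ gives the first. $\square$

## 7. Instantaneous effects on the marker

One might expect that patients who just miss the threshold can always be compared with patients who just reach it, whatever treatment does to the marker. This is false.

**Theorem 7.1.** *Let $L$ be a Brownian motion started at a fixed point below $c$, and let treatment be given until $T$. Let $Y$ be standard logistic and independent of $L$. For every $\psi\in\mathbb R$, this law of the observed data also arises from a model with a $\mathcal G_0$-measurable variable $U$ in which*
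$$Y^{(t)}=U+\psi\,(t\wedge T),\qquad \gamma(t)=\beta(t,L(t),U)\,1_{\{t<T\}}.$$
*Here, for $l,l'\le c$,*
$$|\beta|\le C|\psi|,\qquad|\beta(s,l,u)-\beta(t,l',u)|\le C|\psi|\big(\sqrt{|s-t|}+|l-l'|\big),\tag{7}$$
*with $C$ depending only on $\tau$ and an upper bound for $|\psi|$.*

In this model $D=\psi1_{\{t<T\}}$, and Assumptions 3.1, 4.1 and 4.3 hold. Assumption 4.2 fails only because of the factor $1_{\{t<T\}}$. So even the sign of a constant effect is not identified.

**Proof.** Define $U=Y-\psi(T\wedge\tau)$. We compute the drift of $L$ given $U$. Let $q$ be the logistic density. It satisfies $|q'|,|q''|\le q$, so $q(u+\psi s)/q(u)$ lies in $[1/C,C]$ for $s\in[0,\tau]$.

Given $U=u$, the law of $L$ has density proportional to $q(u+\psi(T\wedge\tau))$ with respect to Wiener measure. On $\{t<T\}$, the conditional expectation of this expression given the path until $t$ is $G(t,L(t),u)$, where
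$$G(t,l,u)=q(u+\psi t)+\psi\int_0^{\tau-t}q'\big(u+\psi(t+r)\big)\,\Pi_r(c-l)\,dr$$
and $\Pi_r(x)=2\Phi(x/\sqrt r)-1$ is the probability that a Brownian motion started at $0$ stays below $x$ until time $r$. After $T$ the conditional expectation is constant. By Girsanov's theorem, the drift given $U$ has the stated form with $\beta=\partial_lG/G$.

Direct calculation gives $0\le\Pi_r'(x)\le r^{-1/2}$ and $\int_0^\infty|\Pi_r''(x)|\,dr=2$ for $x>0$. Hence $\partial_lG$, $\partial_l^2G$ and $\partial_tG$ are bounded in absolute value by $C|\psi|q(u)$.

In the integral for $\partial_lG$, replacing $t$ by $s$ changes the factor $q'$ by at most $Cq(u)|s-t|$, and changes the range by an interval of length $|s-t|$. So $\partial_lG$ changes by at most $C|\psi|q(u)\sqrt{|s-t|}$. Since $G\ge q(u)/C$, (7) follows. $\square$

## 8. Estimation of treatment effect

A model for $D$ allows polynomial rates, because it suffices to use the patients who come near the threshold. Let $D_\psi$, $\psi\in\mathbb R^m$, be such a model, with $D_\psi=0$ for $t\ge T$. Let $X_\psi$ solve
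$$X_\psi'(t)=D_\psi(X_\psi(t),t;\overline Z_t),\qquad X_\psi(\tau)=Y.$$

**Assumption 8.1 (Structural nested model).**

(a) For every $t$, $X(t)=X_{\psi_0}(t)$ has the same distribution as $Y^{(t)}$ given $\overline Z_t$.

(b) For $\psi$ near $\psi_0$, $D_\psi$ is bounded and has bounded continuous first and second derivatives in $(y,\psi)$.

Property (a) is also a hypothesis of the estimation theorems of Lok (2008). Lok (2017) derives it from the definition of $D$ under regularity conditions. Here we take it as the definition of a correct model.

Fix $\tau_0\in(0,\tau)$, and let $\varepsilon\le1$ satisfy $\tau_0+C_0\varepsilon\le\tau$. For the grid points $t_k=k\varepsilon\le\tau_0$, let $H_k$ and $p_k$ be given by (1) with $t=t_k$, and put
$$I_k=1_{\{T>t_k,\ \Delta(t_k)\le\sqrt\varepsilon\}}.$$
Let $h_t$ be a vector of $m$ test functions at time $t$. We estimate $\psi_0$ by solving $P_ng_\psi=0$, where
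$$g_\psi=\sum_kI_k\,h_{t_k}\big(X_\psi(t_k),\overline Z_{t_k}\big)\,(H_k-p_k).\tag{8}$$
This has the form of Lok's estimating function $\int h\,(dN-\lambda\,dt)$. Her function itself is not available for the stopping rule, because $N(t)=1_{\{T\le t\}}$ is predictable and so equals its own compensator. In (8) the bridge probability replaces $\lambda\,dt$, and there is no nuisance parameter.

**Lemma 8.2.** *Suppose that Assumptions 4.1–4.3 hold with $\alpha=1/2$, and that Assumption 8.1 holds. Put $K=\sum_kI_k$ and $J=\sum_kI_k(T\wedge\tau-t_k)$. Then:*

(a) *$|g_\psi|\le CK$, and every moment of $K$ is bounded uniformly in $\varepsilon$;*

(b) *near $\psi_0$, the first two derivatives of $g_\psi$ are bounded by $CJ$, where $EJ\le C\sqrt\varepsilon$ and $EJ^2\le C$;*

(c) *$|Eg_{\psi_0}|\le C\varepsilon$.*

**Proof.** The bound on $g_\psi$ is immediate. By Lemma A.1(a), whenever $I_k=1$ the marker reaches $c$ by time $t_{k+1}$ with conditional probability at least $1/C$. So $P(K>j)\le(1-1/C)^j$, which proves (a).

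By Gronwall's lemma, the first two derivatives of $X_\psi(t)$ in $\psi$ are bounded by $C(T\wedge\tau-t)_+$. This gives the bound $CJ$. Lemma A.1(b) gives $EJ\le C\sqrt\varepsilon\,EK$, and $J\le\tau K$. This proves (b).

For (c), fix $k$ and put $s=t_k+C_0\varepsilon$. Let $f$ be a component of $h_{t_k}$, and let $t_k'$ be the end of the window. Replacing $X(t_k)$ by $X(s)$ changes the $k$th term of (8) by at most $C\varepsilon I_k$. All other quantities in that term are functions of $\overline Z_s$. As in the proof of Theorem 8.5 of Lok (2008), Assumption 8.1(a) therefore allows us to replace $X(s)$ by $Y^{(s)}$ in its expectation.

Conditioning on $\mathcal G_{t_k'}$ and using Assumption 4.3, we find that this expectation equals
$$E\big[I_k\,v(L(t_k'))\,p_k\,(H_k/p_k-1)\big]+O(\varepsilon\,EI_k).$$
Apply (2) with $w=vp_k$, regarded as a function of $L(t_k')$. Since $\Delta(t_k)\le\sqrt\varepsilon$ when $I_k=1$, the first term is bounded in absolute value by
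$$CE\big[I_k(\varepsilon+\sqrt\varepsilon\,\kappa_{t_k,C_0\varepsilon})\big]\le C\varepsilon\,EI_k,$$
where we used Assumption 4.2(b). Summing over $k$ and using (a) proves (c). $\square$

## 9. Consistency and asymptotic normality

With a dot denoting differentiation in $\psi$, define
$$V_\varepsilon=\varepsilon^{-1/2}E\dot g_{\psi_0},\qquad\Sigma_\varepsilon=Eg_{\psi_0}g_{\psi_0}^\top.$$

**Theorem 9.1 (Consistency and asymptotic normality).** *Suppose that the conditions of Lemma 8.2 hold, that $\varepsilon\to0$ and $n\varepsilon\to\infty$, and that $V_\varepsilon^{-1}$ exists and is bounded. Then, with probability tending to one, $P_ng_\psi=0$ has exactly one solution $\hat\psi$ in a fixed small ball around $\psi_0$, and*
$$\hat\psi-\psi_0=O_P\big(\sqrt\varepsilon+(n\varepsilon)^{-1/2}\big).$$
*This holds uniformly over models that satisfy the conditions with the same constants. For $\varepsilon=n^{-1/2}$ the error is $O_P(n^{-1/4})$.*

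*If also $n\varepsilon^2\to0$ and $\Sigma_\varepsilon^{-1}$ exists and is bounded, then*
$$\sqrt{n\varepsilon}\ \Sigma_\varepsilon^{-1/2}V_\varepsilon(\hat\psi-\psi_0)\leadsto\mathcal N(0,\mathrm{Id}).$$
*Both matrices may be replaced by their empirical versions at $\hat\psi$.*

**Proof.** Put $\Psi_n(\psi)=\varepsilon^{-1/2}P_ng_\psi$. By Lemma 8.2 and Chebyshev's inequality,
$$\Psi_n(\psi_0)=O_P\big(\sqrt\varepsilon+(n\varepsilon)^{-1/2}\big),\qquad\dot\Psi_n(\psi_0)=V_\varepsilon+O_P\big((n\varepsilon)^{-1/2}\big).$$
The second derivatives of $\Psi_n$ are bounded by $C\varepsilon^{-1/2}P_nJ\le C+o_P(1)$.

Hence there is a fixed ball around $\psi_0$ on which, with probability tending to one, the map $\psi\mapsto\psi-V_\varepsilon^{-1}\Psi_n(\psi)$ has Lipschitz constant at most $1/2$ and takes values in the ball. Its unique fixed point $\hat\psi$ satisfies $|\hat\psi-\psi_0|\le2|V_\varepsilon^{-1}\Psi_n(\psi_0)|$. All these bounds depend only on the constants in the conditions, which proves the first part.

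A Taylor expansion gives $V_\varepsilon(\hat\psi-\psi_0)=-(\mathrm{Id}+o_P(1))\Psi_n(\psi_0)$, and
$$\sqrt{n\varepsilon}\,\Psi_n(\psi_0)=\sqrt n\,(P_ng_{\psi_0}-Eg_{\psi_0})+O(\sqrt n\,\varepsilon).$$
Lyapunov's central limit theorem applies by Lemma 8.2(a), and the covariance of $g_{\psi_0}$ is $\Sigma_\varepsilon+O(\varepsilon^2)$. This proves asymptotic normality.

Finally, $\dot\Psi_n(\hat\psi)=V_\varepsilon+o_P(1)$ by the bounds above. Also $P_ng_{\hat\psi}g_{\hat\psi}^\top=\Sigma_\varepsilon+o_P(1)$, because $g_\psi$ and $\dot g_\psi$ are bounded by $CK$. $\square$

The nondegeneracy conditions can be verified without knowing the drift.

**Lemma 9.2 (A constant effect).** *Suppose that the conditions of Lemma 8.2 hold with $D_\psi=\psi1_{\{t<T\}}$ and $P(L(0)<c)>0$. Suppose that $Y$ is bounded or that $X(0)$ is $\mathcal G_0$-measurable. Let $h_t=h$ be a nonrandom test function with $h\ge1/2$ and $h'>0$. Then $V_\varepsilon$ and $\Sigma_\varepsilon$ are bounded away from zero as $\varepsilon\to0$.*

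**Proof.** Fix an integer $j\ge1$. Let $\mathcal A_j$ be the event that the marker starts below the level $c-\sqrt\varepsilon/2$, reaches it before time $\tau_0/2$, and then stays within $\sqrt\varepsilon/4$ of it for a time $(j+C_0+1)\varepsilon$. By (9) below, $P(T<\tau_0/2\mid\mathcal G_0)>0$. Together with Lemma A.1(d), this shows that $P(\mathcal A_j)$ is bounded away from zero. On $\mathcal A_j$ there are at least $j$ windows with $I_k=1$, $H_k=0$ and $p_k\ge e^{-2}$.

At most $C_0+1$ indices have $I_kH_k=1$. So on $\mathcal A_j$ we have $g_{\psi_0}\le C_0+1-je^{-2}/2$, which is below $-1$ for large $j$. This bounds $\Sigma_\varepsilon$ from below.

Next, since $X_\psi(t)=Y-\psi(T\wedge\tau-t)_+$,
$$\dot g_{\psi_0}=\sum_kI_k\,h'(X(t_k))\,(T\wedge\tau-t_k)\,(p_k-H_k).$$
The terms with $H_k=1$ sum to $O(\varepsilon)$, and the others are nonnegative. By Lemma A.1(c), the event $\mathcal A_1\cap\{T>\tau\}$ has probability at least $\sqrt\varepsilon/C$. If $Y$ is bounded, then on this event one of the terms is at least $1/C$. So $E\dot g_{\psi_0}\ge\sqrt\varepsilon/C-C\varepsilon$.

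If instead $X(0)$ is $\mathcal G_0$-measurable, the same argument applies on a $\mathcal G_0$-event of positive probability on which $X(0)$ is bounded and $L(0)<c$. $\square$

**Theorem 9.3 (The rate is optimal).** *For $C_0$ large enough, consider the models with $D_\psi=\psi1_{\{t<T\}}$ and $|\psi_0|\le1$ that satisfy Assumptions 3.1, 4.1–4.3 with $\alpha=1/2$, and 8.1. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat\psi}\ \sup\ P\big(|\hat\psi-\psi_0|\ge\tfrac12n^{-1/4}\big)>0,$$
*where the supremum is over these models. This remains true for a subclass on which $V_\varepsilon^{-1}$ is uniformly bounded for small $\varepsilon$, with $h$ as in Lemma 9.2.*

**Proof.** Let $P_0$ be the law of Theorem 7.1, which arises from a model with no drift and $\psi_0=0$. For $0<\psi\le1$, take the model of that theorem with effect $\psi$, but let the drift fade out after $T$:
$$\gamma(t)=\beta(t,L(t)\wedge c,U)\,\chi(t),\qquad\chi(t)=\big(1-(t-T)_+/\psi^2\big)_+ .$$
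Keep the law of $U$ and the formula for $Y^{(t)}$ unchanged, and call the resulting law $P_\psi$.

By (7), Assumption 4.2 holds with $\beta_t(l)=\beta(t,l\wedge c,U)\chi(t)$ and
$$\kappa_{t,\delta}=C\psi\sqrt\delta+C\psi\min(1,\delta/\psi^2)\le C\sqrt\delta .$$
Assumption 4.3 holds with $v$ the constant function $f(Y^{(t)})$, and Assumption 8.1 holds with $X(t)=Y^{(t)}$. Since $X(0)=U$ is $\mathcal G_0$-measurable and $P(|U|\le1)\ge1/C$, the proof of Lemma 9.2 applies uniformly in $\psi$.

By Theorem 7.1, $P_0$ is generated by the same construction with no drift after $T$. The two drifts differ by at most $C\psi$, during a time of length at most $\psi^2$. By Girsanov's theorem, the Kullback–Leibler divergence of $P_\psi$ from $P_0$ is at most $C\psi^4$. Take $\psi=n^{-1/4}$ and apply the two-point bound. $\square$

## 10. Test for treatment effect without specifying a model for $D$

The null hypothesis of no treatment effect states that $Y^{(t)}$ and $Y$ have the same distribution given $\overline Z_t$, for every $t$. Take a real-valued $h_t$, and let $g$ be (8) with $Y$ in place of $X_\psi(t_k)$.

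**Corollary 10.1.** *Suppose that Assumptions 4.1–4.3 hold with $\alpha=1/2$, that $n\varepsilon^2\to0$, and that $Eg^2$ is bounded away from zero. Under the null hypothesis,*
$$\sqrt n\,P_ng\big/(P_ng^2)^{1/2}\leadsto\mathcal N(0,1).$$

**Proof.** Assumption 8.1 holds with $D\equiv0$ and $X\equiv Y$. By Lemma 8.2, $\sqrt n\,Eg\to0$ and the moments of $g$ are bounded. Lyapunov's theorem and Slutsky's lemma give the result. $\square$

## 11. Discussion and extensions

Under the assumptions of Section 4, a deterministic rule on a diffusive marker acts as a sequentially randomized experiment in the limit of short windows. The assignment probabilities (1) are known and positive at every distance from the threshold. This is why the other treatment decisions may be confounded.

Assumptions 4.2 and 4.3 are substantive. The first is natural when treatment acts on the marker through a concentration that changes gradually. Theorem 7.1 shows that it cannot simply be dropped. The second excludes an outcome that depends on the peak value of the marker, however briefly that peak is reached. Whether they are plausible has to be judged in each application.

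We have also assumed that the marker is recorded exactly and continuously, and that the rule acts on this same unsmoothed marker. Theorem 6.1 concerns stopping earlier than the rule prescribes. It says nothing about continuing treatment beyond the threshold. By Theorem 6.2, precise conclusions about patients far from the threshold will in practice require a model such as that of Section 8.

We have not treated censoring or death during follow-up. The optimal choice of $h$ and a data-driven choice of $\varepsilon$ also remain open.

## Appendix: Some bounds on hitting times

**Lemma A.1.** *Suppose that Assumptions 4.1 and 4.2 hold. Let $\nu\le\tau$ be a $(\mathcal G_t)$-stopping time and let $\varepsilon\le1$. On $\{\nu<T\}$:*

(a) *if $\Delta(\nu)\le\sqrt\varepsilon$ and $\nu+\varepsilon\le\tau$, then $P(T\le\nu+\varepsilon\mid\mathcal G_\nu)\ge1/C$;*

(b) *$E[T\wedge\tau-\nu\mid\mathcal G_\nu]\le C\Delta(\nu)$;*

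(c) *if $\Delta(\nu)\le1$, then $P(T>\tau\mid\mathcal G_\nu)\ge\Delta(\nu)/C$;*

(d) *for fixed $a>0$ and small $\varepsilon$ with $\nu+a\varepsilon\le\tau$, the conditional probability that $|L-L(\nu)|\le\sqrt\varepsilon/4$ throughout $[\nu,\nu+a\varepsilon]$ is at least a positive constant depending only on $a$ and $C_0$.*

**Proof.** By the Dambis–Dubins–Schwarz theorem there is a Brownian motion $B$, independent of $\mathcal G_\nu$ and possibly defined on an extended probability space, such that for $s\in[\nu,\tau]$
$$|L(s)-L(\nu)-B_u|\le2C_0u,\qquad u=\langle L\rangle(s)-\langle L\rangle(\nu)\in\Big[\frac{s-\nu}{C_0},\,C_0(s-\nu)\Big].\tag{9}$$

The event in (a) contains $\{B_{\varepsilon/C_0}\ge3\sqrt\varepsilon\}$. For small $\varepsilon$, the event in (d) contains $\{\sup_{u\le C_0a\varepsilon}|B_u|\le\sqrt\varepsilon/8\}$. By scaling, both have positive probabilities that do not depend on $\varepsilon$.

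For (b) and (c), let $\varphi_u$ be the $\mathcal N(0,u)$ density. The maximum over $[0,u]$ of a Brownian motion with drift $\mu$ has density
$$2\varphi_u(x-\mu u)-2\mu e^{2\mu x}\,\Phi\big(-(x+\mu u)/\sqrt u\big),\qquad x\ge0.$$
For $\mu=-2C_0$ this is at most $u^{-1/2}+4C_0$. So (9) gives $P(T-\nu>s\mid\mathcal G_\nu)\le C\Delta(\nu)/\sqrt s$ for $s\le\tau-\nu$, and integrating over $s$ gives (b). For $\mu=2C_0$ and $u=C_0\tau$, the density is continuous and, by Mills' inequality, strictly positive on $[0,1]$. With (9) this gives (c). $\square$
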